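# Learning the Topology and Behavior of Discrete Dynamical Systems from Perturbed Configurations

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning both the network and the thresholds of a discrete dynamical system is known to be intractable in the worst case. We determine what happens when an adversary still chooses the configurations, but each vertex state is then flipped independently with probability $\sigma$. On directed graphs, the intractability disappears. For every fixed $\sigma>0$, all threshold systems are efficiently and properly PAC learnable from $(n/\epsilon)^{O(1/\sigma)}$ examples, with no bound on the degrees. This exponent is optimal. Unless $\mathbf{NP}=\mathbf{RP}$, every efficient proper learner needs $(n/\epsilon)^{\Omega(1/\sigma)}$ examples, although $O(n^2/\epsilon)$ suffice without a time limit. On undirected graphs, the problem remains intractable for every $\sigma<1/2$, but it becomes tractable when the degrees are comparable or the thresholds are at most logarithmic. Lastly, in both settings, linear programming recovers the network exactly from a number of examples within a polynomial factor of the information-theoretic minimum.

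## 1 Introduction

A discrete dynamical system describes how a contagion moves through a network. Its *underlying graph* records who influences whom, and its *interaction functions* record how much influence it takes to activate each vertex. In a threshold system, a vertex becomes active when enough of its neighbors are active. Often neither component is known, and both must be inferred from snapshots of the dynamics.

Qiu et al. [1] studied this task under the PAC model. They showed that $O(n^2/\epsilon)$ snapshots contain enough information, but that no efficient learner exists for undirected graphs unless $\mathbf{NP}=\mathbf{RP}$. When the graph is completely unknown, their efficient learners cover perfect matchings and directed graphs of constant in-degree $\Delta$, the latter in time $n^{O(\Delta)}$. Chistikov et al. [2] proved hardness for majority dynamics on directed graphs, and also found that a heuristic nearly always succeeds on random instances. The hardness proofs use configurations in which a single state decides the outcome. It is therefore natural to ask whether the difficulty survives a little randomness in the data.

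**Problem description.** An adversary selects a threshold system and a distribution over configurations. Before the system is applied to a sampled configuration, each state is flipped independently with probability $\sigma$. The learner sees the perturbed configuration and its successor, and must output a graph and thresholds that predict well. The states may be strongly correlated, and the graph need not be identifiable from the data. We address two questions: $(i)$ *Which systems can now be learned efficiently?* $(ii)$ *How many examples does an efficient learner need?*

The main difficulty is integrality. Linear programming finds real edge weights that fit the data, but rounding them to a graph changes a neighbor count by about the square root of the degree. This can destroy the predictions. **Our contributions are as follows.**

1. **Hardness for undirected graphs.** For every fixed $\sigma<1/2$, undirected threshold systems are not efficiently PAC learnable unless $\mathbf{NP}=\mathbf{RP}$ (Theorem 3.3). At $\sigma=1/2$ they are efficiently learnable (Corollary 3.9).

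2. **Efficient learning for all directed graphs.** Directed threshold systems of arbitrary degree are PAC learnable in time $(n/(\epsilon\delta))^{O(1/\sigma)}$ (Theorem 3.7). The proof rests on a dichotomy. At each vertex, either a linear program has the true neighborhood as its only solution, or the margin is large enough for rounding to be harmless. The method also learns undirected systems with comparable degrees or small thresholds (Theorem 3.8).

3. **Exact recovery.** A single parameter determines, up to a factor $\widetilde O(n^2/\sigma^3)$, how many examples are needed to identify the graph. An efficient algorithm attains this bound (Theorem 4.1).

4. **A tight bound for efficient learners.** Unless $\mathbf{NP}=\mathbf{RP}$, polynomial-time learning of directed systems requires $(n/\epsilon)^{\Omega(1/\sigma)}$ examples (Theorem 5.2). Thus, the sample complexity of efficient learning is $(n/\epsilon)^{\Theta(1/\sigma)}$ for small fixed $\sigma$.

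**Related work.** The closest work is [1, 2]. For a single vertex, worst-case hardness goes back to the result of Pitt and Valiant [3] on threshold functions with $0/1$ weights. Perceptrons with binary weights are learnable under the uniform distribution [4]. Network recovery has also been studied for the voter model on random graphs [5].

Our model follows the smoothed analysis of Spielman and Teng [6]. In learning theory, smoothing has been applied to decision trees under perturbed product distributions [7], and random bit flips have been used in agnostic learning of halfspaces [8]. Those results do not produce $0/1$ weights. That additional examples can replace computation was shown under cryptographic or average-case assumptions in [9, 10], and under $\mathbf{NP}$-hardness assumptions for specially constructed classes in [11]. Those lower bounds allow arbitrary hypotheses. Ours, like those of [1–3], concern learners that output a member of the class.

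We borrow randomized rounding from Raghavan and Thompson [12]. In Section 5 we combine the constraints of a gap problem with signs, so that violations create a large discrepancy. This is related to the reduction of Charikar, Newman and Nikolov [13].

## 2 Preliminaries

### 2.1 Discrete Dynamical Systems

A *threshold system* $\mathcal S$ consists of a directed or undirected graph on a set $\mathcal V$ of $n\ge2$ vertices, and an integer threshold $\tau_v\ge0$ for each vertex $v$. The **row** of $v$ is the indicator vector $a_v\in\{0,1\}^n$ of its closed neighborhood (its closed in-neighborhood, if the graph is directed). Let $k_v$ be the number of ones in $a_v$.

A **configuration** is a vector $x\in\{0,1\}^n$, and the **score** of $v$ under $x$ is $a_v\cdot x$. In the **successor** $\mathcal S(x)$, vertex $v$ has state 1 if and only if $a_v\cdot x\ge\tau_v$. We call $v$ *nonconstant* if $1\le\tau_v\le k_v$.

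### 2.2 The Learning Problem

**Smoothed distributions.** Let $0<\sigma\le1/2$. A distribution $\mathcal D$ over configurations is **$\sigma$-smoothed** if it arises from some distribution by flipping each state independently with probability $\sigma$. Equivalently, $\mathcal D$ is a mixture of product distributions, called *components*, whose marginals lie in $[\sigma,1-\sigma]$. In particular, conditioned on the other states, any $j$ states take any given values with probability at least $\sigma^j$.

**Learning setting.** The learner knows $n,\sigma,\epsilon,\delta$. It receives independent examples $(x,x')$, where $x\sim\mathcal D$ and $x'=\mathcal S^*(x)$ for an unknown system $\mathcal S^*$ and an unknown $\sigma$-smoothed $\mathcal D$. With probability at least $1-\delta$, it must output a system $\mathcal S$ with $\Pr[\mathcal S(x)\ne\mathcal S^*(x)]\le\epsilon$.

As in [1], learning is **proper**: the output is a threshold system, and it is undirected when we learn undirected systems. Prediction with real edge weights is easy by linear programming, but it does not yield a graph.

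There are at most $2^{n^2}(n+2)^n$ successor functions. Let

$$q_1=\left\lceil \big(n^2+n\ln(n+2)+\ln(4/\delta)\big)/\epsilon\right\rceil. \tag{1}$$

By a union bound, with probability at least $1-\delta/4$, every system consistent with $q_1$ examples has error at most $\epsilon$.

**Pivotal probability.** For a nonconstant vertex $v$ of $\mathcal S^*$, let

$$\rho_v=\Pr_{x\sim\mathcal D}\big[a_v\cdot x\in\{\tau_v-1,\tau_v\}\big].$$

For a constant vertex, let $\rho_v=0$.

**Two estimates.** For a parameter $L\ge1$, write $g(T)=3\sqrt{TL}+4L$.

> **Lemma 2.1.** Let $X$ be a sum of independent Bernoulli variables with $\operatorname{Var}X\le T+d$, where $T,d\ge0$. With probability at least $1-2e^{-L}$, we have $|X-\mathbb EX|<(g(T)+d)/2$.

*Proof.* By Bernstein's inequality, with this probability the deviation is less than $\sqrt{2(T+d)L}+L\le\sqrt{2TL}+d/2+2L$. ∎

> **Lemma 2.2.** Let $X$ be a sum of $k\ge1$ independent Bernoulli variables with means in $[\sigma,1-\sigma]$. Let $s\in\{0,\dots,k\}$ and $t=|s-\mathbb EX|$. Then $\Pr[X=s]\ge(k+1)^{-2}e^{-\Lambda}$, where
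> $$\Lambda=\min\left\{\frac{t^2}{\sigma\,(t+\min\{s,k-s\})},\ \frac{t^2}{\sigma^2k}\right\},$$
> and $\Lambda=0$ if $t=0$.

The proof appears in the Appendix.

## 3 PAC Learnability and Sample Complexity

We first show that perturbation does not make general undirected systems learnable. We then give efficient learners for all directed systems and for a broad class of undirected systems.

### 3.1 Intractability for Undirected Graphs

Both of our lower bounds use the following lemma. In the reductions, instances are assumed to be sufficiently large, and biased coins are simulated with exponentially small error.

> **Lemma 3.1.** Consider an $\mathbf{NP}$-hard promise problem. Suppose that from an instance one can compute, in polynomial time, an inverse-polynomial $\epsilon$, a polynomially bounded $q$, and an efficient sampler of pairs $(x,x')$ with $\sigma$-smoothed $x$, such that:
>
> - for a Yes instance, some system in the class has $\Pr[\mathcal S(x)\ne x']\le\min\{\epsilon,1/(10q)\}$;
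> - for a No instance, every system in the class has $\Pr[\mathcal S(x)\ne x']\ge4\epsilon$.
>
> If a polynomial-time learner for the class uses at most $q$ examples at accuracy $\epsilon$ and $\delta=1/10$, then $\mathbf{NP}=\mathbf{RP}$.

*Proof.* Run the learner on $q$ sampled pairs, and reject if it does not return a system within its time bound. Estimate the error of its output on $O(1/\epsilon^2)$ fresh pairs, and accept if the estimate is below $3\epsilon$.

For a Yes instance, the training pairs agree with the promised system with probability at least $0.9$. Hence the output has error at most $2\epsilon$ on fresh pairs with probability at least $0.8$. For a No instance, its error is always at least $4\epsilon$. Thus $\mathbf{NP}\subseteq\mathbf{BPP}$, which implies $\mathbf{NP}=\mathbf{RP}$. ∎

**Tests.** The flips add noise of order $\sqrt{k_v}$ to the score of $v$. A vertex with many neighbors therefore needs a strong signal. We capture this in a decision problem.

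A **test** on a vertex set $\mathcal V_0$ is a pair $(v,c)$ with $v\in\mathcal V_0$ and $c\in[-1,1]^{\mathcal V_0}$. An undirected graph **passes** the test **at level** $\gamma$ if $c\cdot a_v\ge\gamma\sqrt{k_v}$.

> **Lemma 3.2.** Fix an integer $C\ge1$. Given at most $n_0^2$ tests on $n_0$ vertices, let $\gamma=\lceil\sqrt{\ln n_0}\rceil$. It is $\mathbf{NP}$-hard to distinguish the following cases.
>
> - Yes: some undirected graph passes all tests at level $C\gamma$.
> - No: no undirected graph passes all tests at level $\gamma$.

*Proof sketch.* An edge that supplies signal to one endpoint adds noise at the other, which must then find signal of its own. We use this chain of demands to encode vertex cover in $r$-uniform hypergraphs. A demand can be spread over the $r$ vertices of a hyperedge, but the square root prevents its cost from falling by a factor of $r$. The full proof appears in the Appendix. ∎

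> **Theorem 3.3.** Fix $\sigma\in(0,1/2)$. Unless $\mathbf{NP}=\mathbf{RP}$, undirected threshold systems are **not** efficiently PAC learnable under $\sigma$-smoothed distributions.

*Proof.* Suppose a polynomial-time learner uses at most $(n/\epsilon)^A$ examples at $\delta=1/10$. Take an instance of Lemma 3.2, with $C$ to be chosen below. For each vertex $v$ that has a test, add a set $B_v$ of $2n_0$ new vertices. The total number of vertices is $n\le3n_0^2$.

To sample a pair, choose a test $(v,c)$ and a sign $y\in\{\pm1\}$ uniformly. Then choose the states independently, with

$$\Pr[x_u=1]=\begin{cases}\frac12+(\frac12-\sigma)\,y\,c_u,&u\in\mathcal V_0,\\ \frac12,&u\in B_v,\\ \sigma,&u\in B_{v'},\ v'\ne v.\end{cases}$$

This distribution is $\sigma$-smoothed. Set $x'_v=1$ if and only if $y=1$. In $x'$, the other tested vertices have state 0 and all untested vertices have state 1.

**Yes instances.** Take a graph that passes at level $C\gamma$, and let $a_v,k_v$ refer to this graph. Join each tested vertex $v$ to $2k_v$ vertices of $B_v$, and let it fire when its score exceeds $3k_v/2$. Untested vertices get threshold 0.

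When the test $(v,c)$ is chosen, the expected score of $v$ is $3k_v/2+(\frac12-\sigma)y\,c\cdot a_v$. The expected score of another tested vertex $v'$ is at most $3k_{v'}/2-(\frac12-\sigma)k_{v'}$. Also, $k_{v'}\ge C\gamma\sqrt{k_{v'}}$ because $v'$ passes a test.

So each tested vertex $u$ has its expected score on the correct side of $3k_u/2$, by at least $(\frac12-\sigma)C\gamma\sqrt{k_u}$. Hoeffding's inequality and a union bound give

$$\Pr[\mathcal S(x)\ne x']\le n_0^{\,1-(1-2\sigma)^2C^2/6}. \tag{2}$$

**No instances.** Take any undirected system, and let $a_v,k_v$ refer to it. The subgraph induced on $\mathcal V_0$ fails some test $(v,c)$ at level $\gamma$. Extending $c$ by zeros, we get $c\cdot a_v<\gamma\sqrt{k_v}$.

Let $\mu_\pm$ be the expected score of $v$ given this test and $y=\pm1$. Then $\mu_+-\mu_-\le\gamma\sqrt{k_v}$. Put $s_+=\lfloor\mu_+\rfloor$ and $s_-=\max\{s_+,\lceil\mu_-\rceil\}$, so that $|s_\pm-\mu_\pm|\le\gamma\sqrt{k_v}$.

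Since $s_+\le s_-$, vertex $v$ errs either when $y=1$ and its score is $s_+$, or when $y=-1$ and its score is $s_-$. By Lemma 2.2, the error is at least

$$\frac1{2n_0^2}\,(n+1)^{-2}e^{-\gamma^2/\sigma^2}.$$

This is at least $4\epsilon$ for $\epsilon=n_0^{-b}$, where the integer $b$ depends only on $\sigma$.

Finally, let $q=(n/\epsilon)^A$. For a sufficiently large constant $C$, the bound (2) is at most $\min\{\epsilon,1/(10q)\}$. Lemma 3.1 now applies. ∎

### 3.2 PAC Learnability for Directed Graphs

We treat a vertex in one of two ways, depending on whether its pivotal probability is large or small.

**Resolved vertices.** Given a training set and a vertex $v$, consider all pairs $(w,\theta)\in[0,1]^n\times\mathbb R$ such that every example satisfies

$$w\cdot x\ge\theta\ \text{ if }x'_v=1,\qquad w\cdot x\le\theta-1\ \text{ if }x'_v=0. \tag{3}$$

We call $v$ **resolved** if all such pairs have the same $w$. This can be checked by minimizing and maximizing each coordinate of $w$. The true pair $(a_v,\tau_v)$ always satisfies (3), so for a resolved vertex we obtain the true row with certainty.

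> **Lemma 3.4.** Let $0<\rho\le1$. Given $O\big(\frac{n^2}{\sigma^3\rho}\log\frac n{\sigma\rho\delta}\big)$ examples, with probability at least $1-\delta/4$ every vertex with $\rho_v\ge\rho$ is resolved.

*Proof.* Fix such a vertex $v$, and let $N$ be the support of $a_v$. For $i\in N$, define the event

$$E_i=\{x:\ a_v\cdot x-x_i=\tau_v-1\}.$$

It depends only on the states in $N\setminus\{i\}$, and on this event $x'_v=x_i$.

As $v$ is nonconstant, the union of the $E_i$ is the event that defines $\rho_v$. So $\Pr[E_{i^*}]\ge\rho/n$ for some $i^*$. For $i\ne i^*$, we have $E_{i^*}\cap\{x_{i^*}=x_i\}\subseteq E_i$. Conditioning on all states other than $x_{i^*}$ gives

$$\Pr[E_i]\ge\sigma\rho/n\quad\text{for every }i\in N.$$

We claim that every pair $(w,\theta)$ with $w\ne a_v$ violates (3) on a random example with probability at least $\eta=\sigma^3\rho/n$. There are two cases.

*Case 1: $w_i<1$ for some $i\in N$.* Fix the states other than $x_i$ so that $E_i$ holds. The two choices of $x_i$ give different outputs, but their values of $w\cdot x$ differ by less than 1. One of them violates (3). The violation probability is thus at least $\sigma\Pr[E_i]$.

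*Case 2: $w_j>0$ for some $j\notin N$.* Take any $i\in N$, and fix the states other than $x_i,x_j$ so that $E_i$ holds. The choice $(x_i,x_j)=(1,0)$ gives output 1 and the choice $(0,1)$ gives output 0. Their values of $w\cdot x$ differ by $w_i-w_j<1$, so one of them violates (3). The violation probability is at least $\sigma^2\Pr[E_i]$.

This proves the claim. On each of the two sets $\{x'_v=0\}$ and $\{x'_v=1\}$, the violating configurations are those in a halfspace. So the family of violation sets has VC dimension at most $2n+2$.

By the $\epsilon$-net theorem [14], a sample of size $O(\eta^{-1}(d\log(1/\eta)+\log(1/\delta')))$ meets every set of probability at least $\eta$ in a family of VC dimension $d$, with probability at least $1-\delta'$. Take $\delta'=\delta/(4n)$ and apply a union bound over the vertices. ∎

**Margins.** We next show that if the score of a vertex rarely hits its threshold, then it rarely comes near it. For a nonconstant vertex, let $h_v=\min\{\tau_v,\ k_v+1-\tau_v\}$.

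> **Lemma 3.5.** There is an absolute constant $c_1$ such that the following hold for every nonconstant vertex $v$ and every $L\ge1$.
>
> $(i)$ If $\rho_v<(n+1)^{-2}e^{-c_1L/\sigma}$, then $\Pr\big[|a_v\cdot x-\tau_v|\le g(h_v)+1\big]<4e^{-L}$.
>
> $(ii)$ Let $K\ge1$ and $0\le T\le K(k_v+L)$. If $\rho_v<(n+1)^{-2}e^{-c_1KL/\sigma^2}$, then $\Pr\big[|a_v\cdot x-\tau_v|\le g(T)\big]<4e^{-L}$.

*Proof.* We drop the subscript $v$. Suppose that $|a\cdot x-\tau|\le\gamma$ holds with probability at least $4e^{-L}$. The components of $\mathcal D$ under which it has probability more than $2e^{-L}$ then have total weight at least $2e^{-L}$.

Fix one such component. Let $\mu$ be the expected score and $t=|\mu-\tau|$. The variance of the score is at most $\min\{\mu,k-\mu\}\le h+t$. By Lemma 2.1, some score is both within $\gamma$ of $\tau$ and within $(g(h)+t)/2$ of $\mu$. Hence

$$t\le2\gamma+g(h).$$

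We now apply Lemma 2.2 with $s=\tau$ and bound $\Lambda$.

For $(i)$, take $\gamma=g(h)+1$, so that $t=O(\sqrt{hL}+L)$. If $h\le2L$, then $\Lambda\le t/\sigma=O(L/\sigma)$. Otherwise $\min\{\tau,k-\tau\}\ge h/2$ and $t^2=O(hL)$, so again $\Lambda=O(L/\sigma)$.

For $(ii)$, take $\gamma=g(T)$. If $k\le L$, then $t\le k$ gives $\Lambda\le L/\sigma^2$. Otherwise $t^2=O(KkL)$, so $\Lambda=O(KL/\sigma^2)$.

Averaging over these components gives $\rho_v\ge(n+1)^{-2}e^{-O(L/\sigma)}$ in case $(i)$, and $\rho_v\ge(n+1)^{-2}e^{-O(KL/\sigma^2)}$ in case $(ii)$. These are the contrapositives of the two claims. ∎

**Rounding.** A row **separates** a training set at $v$ if every example with $x'_v=1$ has a larger score than every example with $x'_v=0$. For an integer $T$, consider the following linear constraints on $w\in[0,1]^n$ and $\theta\in[0,T]$:

$$w_v=1,\qquad w\cdot x\ge\theta+g(T)\ \text{ if }x'_v=1,\qquad w\cdot x\le\theta-g(T)\ \text{ if }x'_v=0. \tag{4}$$

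To **round** $w$, replace each entry $w_u$ by an independent Bernoulli variable with mean $w_u$.

> **Lemma 3.6.** If $(w,\theta)$ satisfies (4) on $q$ examples, then the rounded row separates these examples at $v$ with probability at least $1-2qe^{-L}$.

*Proof.* Fix an example and let $d=|w\cdot x-\theta|\ge g(T)$. The rounded score has mean $w\cdot x$ and variance at most $w\cdot x\le T+d$. By Lemma 2.1, except with probability $2e^{-L}$, it deviates from its mean by less than $d$. It then lies strictly on the same side of $\theta$. ∎

**An efficient learner.** Let $q_1$ be as in (1), and set

$$L=\ln(16nq_1/\delta),\qquad \rho_0=(n+1)^{-2}e^{-c_1L/\sigma}.$$

The learner uses a large training set to find a system consistent with a small one. The *complement* of a training set is obtained by flipping all states in every $x$ and $x'$. A row separates a training set if and only if it separates the complement.

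> **Algorithm 1: `Resolve-and-Round`**
>
> 1. Draw a set $\mathbb O_1$ of $q_1$ examples, and a set $\mathbb O_2$ of the size given by Lemma 3.4 for $\rho=\rho_0$.
> 2. Find the vertices resolved by $\mathbb O_2$, and record their rows.
> 3. Call an unresolved vertex *open* if both of its outputs occur in $\mathbb O_1$. Give the other unresolved vertices no incoming edges.
> 4. For each open vertex $v$ and each $T=1,\dots,n$, solve (4) on $\mathbb O_1$ and, separately, on its complement. Round each solution found. Keep the first row that separates $\mathbb O_1$ at $v$, and report failure if there is none.
> 5. Set the threshold of each vertex $v$ to its smallest score among the examples of $\mathbb O_1$ with $x'_v=1$, or to $n+1$ if there is no such example.

> **Theorem 3.7.** Directed threshold systems are PAC learnable under $\sigma$-smoothed distributions with $(n/(\epsilon\delta))^{O(1/\sigma)}$ time and examples.

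*Proof.* The resource bound follows from $1/\rho_0=(n/(\epsilon\delta))^{O(1/\sigma)}$. For correctness, consider two events.

- Every vertex with $\rho_v\ge\rho_0$ is resolved. By Lemma 3.4, this fails with probability at most $\delta/4$.
- Every nonconstant vertex with $\rho_v<\rho_0$ has $|a_v\cdot x-\tau_v|>g(h_v)+1$ throughout $\mathbb O_1$. By Lemma 3.5$(i)$, this fails with probability at most $4nq_1e^{-L}=\delta/4$.

Assume both events, and let $v$ be open. Then $v$ is nonconstant and $\rho_v<\rho_0$.

If $h_v=\tau_v$, then $(a_v,h_v)$ satisfies (4) on $\mathbb O_1$ with $T=h_v$. Otherwise $h_v=k_v+1-\tau_v$, and $x'_v=0$ holds exactly when $a_v\cdot(\mathbf 1-x)\ge h_v$. Moreover,

$$|a_v\cdot(\mathbf 1-x)-h_v|=|a_v\cdot x-\tau_v+1|>g(h_v).$$

So $(a_v,h_v)$ satisfies (4) on the complement with $T=h_v$.

In both cases, one of the programs for $v$ is feasible. By Lemma 3.6, Step 4 succeeds at all open vertices except with probability $2nq_1e^{-L}=\delta/8$. Every row then separates $\mathbb O_1$, so Step 5 yields a system consistent with $\mathbb O_1$. By the choice of $q_1$, its error is at most $\epsilon$ except with probability $\delta/4$. ∎

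### 3.3 PAC Learnability for Balanced Undirected Systems

In an undirected graph, the rows must be chosen together, so we cannot try the values of $T$ separately for each vertex. A common value suffices for the following systems.

For $K\ge1$, call a system **$K$-balanced** if $\tau_u\le K(k_v+\ln n)$ for all nonconstant vertices $u$ and $v$. With constant $K$, this includes:

- arbitrary thresholds on graphs whose maximum and minimum degrees are within a constant factor;
- arbitrary thresholds on graphs of maximum degree $O(\log n)$;
- thresholds $O(\log n)$ on arbitrary graphs.

The last family contains the systems used in [1] to prove worst-case hardness for undirected graphs.

> **Theorem 3.8.** Given $K$, undirected $K$-balanced systems are PAC learnable by undirected threshold systems under $\sigma$-smoothed distributions, with $(n/(\epsilon\delta))^{O(K/\sigma^2)}$ time and examples.

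*Proof.* Run Steps 1 and 2 with $\rho_0=(n+1)^{-2}e^{-c_1KL/\sigma^2}$, and define open vertices as before.

For each $T=1,\dots,n$, solve one linear program over symmetric matrices $W\in[0,1]^{n\times n}$ with unit diagonal. The rows of resolved vertices are fixed to their known values. The row of each open vertex $v$ must satisfy (4) on $\mathbb O_1$, with its own variable $\theta_v$.

If the program is feasible, include each edge $\{u,v\}$ independently with probability $W_{uv}$. Keep the first graph whose rows all separate $\mathbb O_1$, and apply Step 5.

Let $T$ be the largest threshold of a nonconstant vertex, or 1 if there is none. Then $T\le K(k_v+L)$ for every nonconstant $v$. By Lemmas 3.4 and 3.5$(ii)$, the true graph and thresholds are feasible for this $T$, except with probability $\delta/2$.

Rounding leaves the resolved rows unchanged, and the entries within any one row are rounded independently. So Lemma 3.6 applies to each open vertex, and the proof concludes as for Theorem 3.7. ∎

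If the states are independent, no assumption on the system is needed.

> **Corollary 3.9.** Under product distributions with marginals in $[\sigma,1-\sigma]$, all undirected threshold systems are PAC learnable in time polynomial in $n$, $1/\sigma$, $1/\epsilon$ and $1/\delta$.

*Proof.* Let $v$ be nonconstant, and let $p$ be the probability of its less likely output. With $E_i$ as in Lemma 3.4, the Efron–Stein inequality gives

$$p/2\le p(1-p)\le\tfrac14\sum_i\Pr[E_i]\le n\rho_v/4.$$

Run the learner of Theorem 3.8 with $\rho_0=\delta/(4n^2q_1)$. Except with probability $\delta/2$, every vertex is either resolved or has a single output throughout $\mathbb O_1$. Then no vertex is open, and the output is consistent with $\mathbb O_1$. ∎

## 4 Exact Recovery of the Network

We now ask for the true graph rather than a good predictor. Let $\rho^*$ be the smallest of the values $\rho_v$ in the directed case, and the second smallest in the undirected case.

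> **Theorem 4.1.** Let $\mathcal S^*$ be any threshold system and let $\mathcal D$ be $\sigma$-smoothed.
>
> $(i)$ If $\rho^*>0$, the graph can be recovered with probability $1-\delta$ from $O\big(\frac{n^2}{\sigma^3\rho^*}\log\frac n{\sigma\rho^*\delta}\big)$ examples, in time polynomial in the size of the training set. The algorithm never returns a wrong graph.
>
> $(ii)$ There is a system $\mathcal S'$ with a different graph such that any algorithm that returns the correct graph with probability at least $2/3$ for both $\mathcal S^*$ and $\mathcal S'$ needs at least $1/(6\rho^*)$ examples.

*Proof.* For $(i)$, Lemma 3.4 resolves every vertex in the directed case, and all but at most one in the undirected case. This determines the graph. If fewer vertices are resolved, the algorithm reports failure.

For $(ii)$, add or delete one edge. In the directed case, use an edge entering a vertex with the smallest $\rho_v$. In the undirected case, use the edge between the two vertices with the smallest values. Keep constant vertices constant, and leave the other thresholds unchanged.

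The output of an endpoint $v$ changes only when its original score is $\tau_v-1$ or $\tau_v$. So the two systems disagree with probability at most $2\rho^*$, and their training sets of size $q$ are within total variation distance $2q\rho^*$. This distance must be at least $1/3$. ∎

**Remark.** The dependence on $1/\sigma$ here is polynomial, and undirected graphs need no balance condition. Thus, even when $\sigma$ is inverse polynomial, a graph that is identifiable from polynomially many examples can be found in polynomial time.

## 5 Tight Bounds on the Sample Complexity of Efficient Learning

By (1), $O(n^2/\epsilon)$ examples suffice for every $\sigma$ when time is unlimited. We now show that the much larger training set of Algorithm 1 is necessary for efficiency. We start from a gap version of exact cover.

> **Lemma 5.1.** For some absolute constant $\alpha\in(0,1)$, the following problem is $\mathbf{NP}$-hard. The input is a set of $7M$ items and 24 partitions of it, each into $M$ groups of size at most 8. The cases to be distinguished are:
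>
> - Yes: some set of items meets every group of every partition exactly once.
> - No: for every set of items, at least $\alpha M/2$ of the $24M$ groups are not met exactly once.

*Proof.* Consider 3CNF formulas with $M$ clauses, where each clause has three distinct variables and each variable occurs five times. For some $\alpha>0$, it is $\mathbf{NP}$-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\alpha M$ clauses [15].

The items are the pairs $(j,\pi)$, where $\pi$ is one of the seven satisfying assignments of clause $j$. The first partition groups the items by clause.

Form a multigraph on the clauses, with one edge for each variable that two clauses share. Its degree is 12, so greedy edge coloring splits it into 23 matchings. Each matching gives a partition. For a matched edge between $j$ and $j'$ with shared variable $z$, replace their two groups by

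$$\{(j,\pi):\pi(z)=b\}\cup\{(j',\pi):\pi(z)\ne b\},\qquad b=0,1.$$

A satisfying assignment selects one item from every group. Conversely, suppose a set of items fails on $f$ groups. Discard the at most $2f$ clauses from which those groups were formed. Each remaining clause has exactly one selected item, and these items agree on shared variables. So some assignment satisfies at least $M-2f$ clauses. ∎

> **Theorem 5.2.** There is an absolute constant $c^*>0$ such that the following holds for every fixed $\sigma\in(0,c^*]$. Unless $\mathbf{NP}=\mathbf{RP}$, no polynomial-time algorithm PAC learns directed threshold systems under $\sigma$-smoothed distributions from $(n/\epsilon)^{c^*/\sigma}$ examples, even with $\delta=1/10$.

*Proof.* Assume $\sigma\le1/20$, and take an instance of Lemma 5.1. The vertices are the items, $M$ *reference* vertices $r_1,\dots,r_M$, and a *target* $v$. So $n=8M+1$.

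In this proof we write the states in $x$ as $\pm1$, and a score is a sum of such states. Choose $\beta$ with $\ln M\le\beta^2M\le4\ln M$. For large $M$, we have $\beta\le\sigma$. A pair $(x,x')$ is sampled as follows.

1. Choose a sign $y$, one of the 24 partitions $G_1,\dots,G_M$, and a cyclic shift $\ell\in\mathbb Z_M$, all uniformly. Choose independent uniform signs $s_0,s_1,\dots,s_M$.
2. Give the target state $s_0$, and give every item of $G_j$ state $s_j$.
3. Independently for each $j$, *override* $r_{j+\ell}$ with probability $\beta$, giving it state $y$. Otherwise give it state $-s_j$.
4. Flip each state independently with probability $\sigma$ to obtain $x$.
5. In $x'$, the target is active if and only if $y=1$, and all other vertices are active.

**Yes instances.** Let the in-neighbors of the target be the $M$ items of a solution and all reference vertices. Let the target fire when its score is positive. All other vertices have threshold 0.

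Condition on $y$, the partition and the shift. Let $Y_j$ be $y$ times the sum of the states of $r_{j+\ell}$ and the selected item of $G_j$. These variables are independent, have mean $(1-2\sigma)\beta$, and satisfy $|Y_j|\le2$. We have $Y_j=0$ unless there is an override or a flip, so $\mathbb EY_j^2\le4(\beta+2\sigma)\le12\sigma$.

The target is correct whenever $\sum_jY_j>1$. An error therefore requires a deviation of at least $\beta M/2$. By Bernstein's inequality,

$$\Pr[\mathcal S(x)\ne x']\le\exp\Big(-\frac{\beta^2M^2/4}{24\sigma M+\beta M}\Big)\le M^{-1/(100\sigma)}. \tag{5}$$

**No instances.** We show that every system has error at least $M^{-C_1}$, where $C_1$ does not depend on $\sigma$.

Let $A$ be the set of in-neighbors of the target, and let $m=|A|$. The law of $x$ given $y=-1$ is the law of $-x$ given $y=1$. So for any threshold, the error is at least

$$\tfrac12\Pr[\text{score}\le0\mid y=1].$$

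If $m=0$, this equals $1/4$. Assume $m\ge1$ and condition on $y=1$.

*Step one: many groups are unbalanced.* Call $j$ *unbalanced* if $|A\cap G_j|\ne|A\cap\{r_{j+\ell}\}|$. Let $\lambda$ be the fraction of reference vertices in $A$. Over the random shift, $j$ is unbalanced with probability $\lambda$, $1-\lambda$ or $1$, according as $|A\cap G_j|$ is $0$, $1$ or larger.

If $\lambda\ge1/2$, the No promise gives at least $\alpha M/96\ge\alpha m/768$ unbalanced indices in expectation.

If $\lambda<1/2$, fix the partition and let $F$ of its groups meet $A$. The expectation is at least $F/2+(M-F)\lambda\ge\max\{F/2,\lambda M\}$. Since $m\le8F+\lambda M$, this is at least $m/17$.

*Step two: few references are overridden.* Call an unbalanced $j$ *good* if $r_{j+\ell}$ is not overridden and no vertex of $G_j\cup\{r_{j+\ell}\}$ is flipped. This has probability at least $1-10\sigma\ge1/2$.

Put $c=\alpha/3072$. The number of good indices is at most $m$ and has expectation at least $2cm$. So it is at least $cm$ with probability at least $c$.

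Let $\omega$ be the number of overridden reference vertices in $A$. By Markov's inequality, $\omega>2\beta m/c$ has probability at most $c/2$. Thus, with probability at least $c/2$, there are at least $cm$ good indices and $\omega\le2\beta m/c$.

*Step three: the signs can cancel the overrides.* Fix such an outcome of everything except the signs $s_j$. The score has the form

$$w+\sum_{j=0}^M d_js_j,\qquad |w|\le\omega,$$

where $|d_j|\in\{1,\dots,8\}$ for every good $j$. Select $J\ge cm/8$ good indices with the same value of $|d_j|$. Then $\omega\le16\beta J/c^2\le J$ for large $M$, and

$$\omega^2/J\le256\beta^2M/c^4=O(\ln M).$$

Apply Lemma 2.2 to $J$ fair coins with $s=\lfloor(J-\omega)/2\rfloor$. It shows that the selected terms sum to at most $-\omega$ with probability at least

$$(J+1)^{-2}\exp(-2\omega^2/J-8)\ge M^{-O(1)}.$$

Independently, the remaining terms $d_js_j$ have a nonpositive sum with probability at least $1/2$. This proves the error bound $M^{-C_1}$ for an absolute integer constant $C_1$.

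**Parameters.** Let $\epsilon=M^{-C_1}/4$ and $c^*=1/(200(C_1+2))$. For large $M$, we have $n/\epsilon\le M^{C_1+2}$, so

$$q=(n/\epsilon)^{c^*/\sigma}\le M^{1/(200\sigma)}.$$

For $\sigma\le c^*$, the bound (5) is at most $\min\{\epsilon,1/(10q)\}$. The theorem follows from Lemma 3.1. ∎

> **Corollary 5.3.** Assume $\mathbf{NP}\ne\mathbf{RP}$. For fixed $\sigma$, let $e(\sigma)$ be the infimum of all $e$ such that directed threshold systems are PAC learnable in polynomial time from $(n/\epsilon)^e$ $\sigma$-smoothed examples, with $\delta=1/10$. Then $e(\sigma)=\Theta(1/\sigma)$ as $\sigma\to0$. In particular, there is no polynomial-time learner for any perturbation rate $\sigma(n)\to0$.

*Proof.* The first claim combines Theorems 3.7 and 5.2. For the second, a distribution smoothed at a fixed rate is also $\sigma(n)$-smoothed for large $n$. Such a learner would therefore bound $e(\sigma)$ uniformly in $\sigma$. ∎

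## 6 Conclusion and Future Work

We determined how random perturbations affect the problem of learning a threshold system together with its network. Any constant perturbation rate makes all directed systems efficiently learnable, and the optimal exponent of the sample size is $\Theta(1/\sigma)$. For general undirected systems, no rate below $1/2$ suffices. In both settings, exact recovery is efficient whenever it is possible from polynomially many examples.

Several questions remain. Our lower bounds use inverse-polynomial accuracy, and we do not know whether they hold for constant $\epsilon$. The exponent $O(K/\sigma^2)$ for balanced undirected systems may not be optimal. It would also be useful to treat systems with unobserved vertices, and snapshots taken several time steps apart.

---

## Appendix

### A.1 Proof of Lemma 2.2

Let $P$ be the given product distribution, with means $p_i$, and let $\mu=\sum_ip_i$. By complementing all variables if necessary, assume $s\ge\mu$.

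Let $Q$ be any product distribution whose means $p'_i\in[0,1]$ sum to $s$. When the mean of a sum of independent Bernoulli variables is an integer, it is a most likely value [16]. Hence $Q(X=s)\ge1/(k+1)$. By the Cauchy–Schwarz inequality,

$$\frac1{(k+1)^2}\le Q(X=s)^2\le P(X=s)\,\mathbb E_P\Big[\Big(\frac{dQ}{dP}\Big)^2\Big]\le P(X=s)\,e^{\Xi},\qquad \Xi=\sum_i\frac{(p'_i-p_i)^2}{p_i(1-p_i)}.$$

If $t=0$, take $Q=P$. Otherwise, first take $p'_i=p_i+(1-p_i)\,t/(k-\mu)$. Then

$$\Xi=\frac{t^2}{(k-\mu)^2}\sum_i\frac{1-p_i}{p_i}\le\frac{t^2}{\sigma(k-\mu)}=\frac{t^2}{\sigma(t+k-s)}.$$

This gives the first bound. If $t\ge\sigma k$, it also gives the second, because then $\Xi\le t/\sigma\le t^2/(\sigma^2k)$.

If $t<\sigma k$, take $p'_i=p_i+t/k\le1$. Since $p_i(1-p_i)\ge\sigma^2$, we get $\Xi\le t^2/(\sigma^2k)$. ∎

### A.2 Proof of Lemma 3.2

We use the gap hardness of hypergraph vertex cover [17], which holds with any factor below $r-1$. In particular, for every fixed $r\ge4$, given an $r$-uniform hypergraph $(U,E)$ and an integer $1\le t\le|U|$, it is $\mathbf{NP}$-hard to distinguish the following cases: there is a vertex cover of size at most $t$, or there is none of size at most $(r-2)t$.

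**Parameters.** Choose a constant $r\ge4$ such that

$$16C^2(6rC^2)^{3/4}\le r-2. \tag{6}$$

Let $\kappa=(6rC^2)^{-3/2}$. Let $\eta\le\sqrt\kappa/(10C^2)$ be a constant whose reciprocal is a positive integer. Put

$$N=|U|+r|E|,\qquad R=N^3/\eta,\qquad M=2R^2.$$

**Vertices.** The vertex set consists of the following disjoint blocks.

- For each $e\in E$, a block $A_e$ of size $M$.
- For each $e\in E$ and $i\in e$, a block $X_{e,i}$ of size $M$ and a block $Y_{e,i}$ of size $\eta M$.
- One block $Z$ of size $\eta M$.
- For each vertex $u$ of an $X$-block or a $Y$-block, a block $P_u$ of size $\eta^2M$.
- For each $z\in Z$, a block $P_z$ of size $4t\eta M$, and blocks $P_{z,i}$ of size $2\eta M$ for all $i\in U$.

The number $n_0$ of vertices is polynomial in $N$.

**Tests.** Write $\mathbf 1[S]$ for the indicator vector of a set $S$.

| Vertex | Test vectors |
|---|---|
| $u\in A_e$ | $\frac{C\gamma}{R}\,\mathbf 1\big[\bigcup_{i\in e}X_{e,i}\big]$ |
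| $u\in X_{e,i}$ | $\frac{C\gamma}{\eta R}\,\mathbf 1[P_u\cup Y_{e,i}]$ |
| $u\in Y_{e,i}$ | $\frac{C\gamma}{\eta R}\,\mathbf 1[P_u\cup Z]$ |
| $z\in Z$ | $\mathbf 1[P_{z,i}]-\mathbf 1[Y_{e,i}]$, for all $e\in E$ and $i\in e$ |
| $z\in Z$ | $\mathbf 1[P_z]-\sum_{i\in U}\mathbf 1[P_{z,i}]$ |

There are at most $n_0^2$ tests. For large $N$, all entries lie in $[-1,1]$.

**Claim 1.** *If there is a vertex cover $W$ of size at most $t$, then some graph passes all tests at level $C\gamma$.*

For each $e$, choose $i(e)\in e\cap W$. Include all edges between consecutive blocks of the sequence

$$A_e,\quad X_{e,i(e)},\quad Y_{e,i(e)},\quad Z.$$

Join every other vertex $u$ of an $X$-block or a $Y$-block to all of $P_u$. Join each $z\in Z$ to all of $P_z$, to all of $P_{z,i}$ for $i\in W$, and to $\eta M/N$ vertices of $P_{z,i}$ for $i\notin W$.

A vertex $u$ of $A_e$, $X_{e,i(e)}$ or $Y_{e,i(e)}$ has test value $2C\gamma R$, and $k_u\le2M=4R^2$. Every other vertex $u$ of an $X$-block or a $Y$-block has test value $2C\gamma\eta R$, and $k_u\le2\eta^2M=4\eta^2R^2$. All of these vertices pass.

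A vertex $z\in Z$ has $k_z\le9N\eta M$, and each of its test values is at least $\eta M/N$. The ratio of a test value to $\sqrt{k_z}$ is therefore at least $N^{3/2}/3$. This exceeds $C\gamma$ for large $N$, and the claim follows.

**Claim 2.** *If some graph passes all tests at level $\gamma$, then there is a vertex cover of size at most $(r-2)t$.*

The *density* between two blocks is the fraction of their vertex pairs that are edges. The *next block* of $X_{e,i}$ is $Y_{e,i}$, and the next block of $Y_{e,i}$ is $Z$.

Suppose a vertex $u$ of an $X$-block or a $Y$-block has $k_u\ge\lambda M$. Its test forces at least $\eta M\sqrt{\lambda/2}/C$ neighbors in the union of $P_u$ and its next block. Since $|P_u|=\eta^2M$, the fraction of its next block adjacent to $u$ is at least

$$\frac{\sqrt\lambda}{\sqrt2\,C}-\eta. \tag{7}$$

Fix a hyperedge $e$. We follow its demand through the blocks.

*From $A_e$ to an $X$-block.* Suppose $u\in A_e$ has $b$ neighbors in $\bigcup_{i\in e}X_{e,i}$. Its test gives $Cb/R\ge\sqrt{k_u}\ge\max\{1,\sqrt b\}$, so $b\ge M/(2C^2)$. Hence, for some $i\in e$, the density between $A_e$ and $X_{e,i}$ is at least $1/(2rC^2)=3\kappa^{2/3}$.

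For $\lambda\in(0,1]$, let $\phi(\lambda)$ be the fraction of vertices of $X_{e,i}$ with at least $\lambda M$ neighbors in $A_e$. Some $\lambda$ satisfies $\lambda\phi(\lambda)\ge\kappa$. Otherwise the density would be

$$\int_0^1\phi(\lambda)\,d\lambda\le\int_0^1\min\{1,\kappa/\lambda\}\,d\lambda<\int_0^1(\kappa/\lambda)^{2/3}\,d\lambda=3\kappa^{2/3}.$$

Fix such a $\lambda$, write $\phi=\phi(\lambda)$, and let $X'$ be the corresponding set of $\phi M$ vertices.

*From the $X$-block to the $Y$-block.* Since $\lambda\ge\kappa$, the bound (7) shows that each vertex of $X'$ is adjacent to at least a $\sqrt\lambda/(2C)$ fraction of $Y_{e,i}$.

For $y\in Y_{e,i}$, let $\lambda_yM$ be its number of neighbors in $X'$. Then $\lambda_y\le\phi$, and the average of $\lambda_y$ is at least $\phi\sqrt\lambda/(2C)$. As $\sqrt{\lambda_y}\ge\lambda_y/\sqrt\phi$, the average of $\sqrt{\lambda_y}$ is at least

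$$\frac{\sqrt{\phi\lambda}}{2C}\ge\frac{\sqrt\kappa}{2C}.$$

*From the $Y$-block to $Z$.* Apply (7) to each $y\in Y_{e,i}$ and average. The density between $Y_{e,i}$ and $Z$ is at least

$$\frac{\sqrt\kappa}{2\sqrt2\,C^2}-\eta\ge\frac{\sqrt\kappa}{4C^2}. \tag{8}$$

*Counting.* Let $W$ be the set of all $i\in U$ such that, for some hyperedge $e_i\ni i$, the density between $Y_{e_i,i}$ and $Z$ is at least $\sqrt\kappa/(4C^2)$. By (8), $W$ is a vertex cover.

The tests at $z\in Z$ imply that $z$ has at most $|P_z|=4t\eta M$ neighbors in $\bigcup_{i\in W}Y_{e_i,i}$. Averaging over $z$ gives $|W|\sqrt\kappa/(4C^2)\le4t$. By (6),

$$|W|\le16C^2(6rC^2)^{3/4}\,t\le(r-2)t.$$

This proves Claim 2. The two claims establish the lemma. ∎
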